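\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[utf8]{inputenc}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}

\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}

\DeclareMathOperator{\signdim}{sign.dim}
\DeclareMathOperator{\asymm}{asymm}
\DeclareMathOperator{\tr}{tr}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{On the signaling dimension of $p$-norm balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The signaling dimension of a convex state space is the least number of classical messages that, with shared randomness, reproduce the statistics of any one measurement on its states. It is known to be 2 for Euclidean balls and hypercubes, and $\log_2d+O(1)$ for the $d$-dimensional cross-polytope.

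We determine how the first behavior turns into the second. For $1\le p\le 2$ with conjugate exponent $q$, the unit ball of the $p$-norm on $\R^d$ has signaling dimension $\log_2\min\{d,q/\ln q\}+O(1)$. So does the unit ball of the Schatten $p$-norm on Hermitian $d\times d$ matrices. If $d\ge q$ and $q$ avoids a set of density zero, then both values are exactly $\lceil\log_2(q/\ln q)\rceil+1$. We also prove that a convex body of bounded asymmetry can have large signaling dimension only if it has a section close to a high-dimensional cross-polytope.
\end{abstract}

\maketitle

\section{Preliminaries}

This section collects the definitions and the known facts that we need; see \cite{BF,A,F,FW} for background.

A \emph{convex body} is a compact convex set with non-empty interior in a Euclidean space of positive finite dimension. For $1\le p\le\infty$, put
$$B_p^d=\{v\in\R^d:\|v\|_p\le1\}.$$
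Thus $B_1^d$ is the cross-polytope and $B_\infty^d$ is the hypercube. The \emph{Schatten norm} $\|A\|_p$ of a Hermitian matrix is the $p$-norm of its sequence of eigenvalues. Put
$$H_p^d=\{A\in M_d(\mathbb C):A=A^*,\ \|A\|_p\le1\}.$$
The letter $q$ always stands for the conjugate exponent, so $1/p+1/q=1$. The $q$-norm is dual to the $p$-norm, both for vectors and for Hermitian matrices with the inner product $\langle A,B\rangle=\tr AB$.

\begin{Def}
A \emph{measurement} on a convex body $K$ is a sequence $(e_1,\dots,e_k)$ of affine functions, called \emph{effects}, that are nonnegative on $K$ and add up to 1. Together with points $v_1,\dots,v_l\in K$, it gives a \emph{transition matrix} $(e_i(v_j))_{i,j}$ of $K$. For $S\subseteq[k]=\{1,\dots,k\}$, we write $e_S=\sum_{i\in S}e_i$.
\end{Def}

\begin{Def}\cite{A,FW}
Call a matrix \emph{$r$-classical} if it lies in the convex hull of the column-stochastic matrices having at most $r$ nonzero rows. The \emph{signaling dimension} $\signdim K$ is the least $r$ for which all transition matrices of $K$ are $r$-classical.
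\end{Def}

The $r$ rows are the outputs assigned to $r$ classical messages, and the convex hull accounts for shared randomness.

\begin{Rem}\label{basic}
(a) Taking an affine image cannot increase the signaling dimension, since measurements can be pulled back. In particular, $\signdim B_p^d$ is nondecreasing in $d$. The map sending a matrix to its diagonal shows that $\signdim B_p^d\le\signdim H_p^d$.

(b) If convex bodies $K_n$ of signaling dimension $\le r$ converge to a convex body $K$ in the Hausdorff metric, then $\signdim K\le r$. Indeed, put the origin in the interior of $K$. For large $n$, we have $\lambda_n^2K\subseteq\lambda_nK_n\subseteq K$ with $\lambda_n\to1$. A transition matrix $(e_i(v_j))$ of $K$ is then the limit of the transition matrices $(e_i(\lambda_n^2v_j))$ of $\lambda_nK_n$, and the $r$-classical matrices of a given size form a compact set.
\end{Rem}

\begin{Def}
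The \emph{Minkowski asymmetry} $\asymm K$ is the least $a\ge1$ such that $-K\subseteq aK$ for a suitable choice of the origin.
\end{Def}

Such an origin is necessarily an interior point of $K$. By a result of Matsumoto and Kimura \cite{MK} (see \cite[Theorem 1.2 and Proposition 1.3]{F}), every convex body satisfies
\begin{equation}\label{MK}
\signdim K\ge1+\asymm K\ge2.
\end{equation}

The next criterion underlies the simulations in \cite{FW,F}, and it is stated for cross-polytopes in \cite[Proposition 2.1]{BF}. We give the short argument in the general case.

\begin{Pro}\label{model}
A transition matrix $M=(e_i(v_j))$ is $r$-classical if and only if there is a random non-empty set $X\subseteq[k]$ with $|X|\le r$ such that
\begin{equation}\label{Hall}
\Prob(X\subseteq S)\le e_S(v_j)\qquad\text{for all $S\subseteq[k]$ and all $j$.}
\end{equation}
\end{Pro}

\begin{proof}
Suppose that $M$ is the expectation of a random stochastic matrix whose set $X$ of nonzero rows has at most $r$ elements. When $X\subseteq S$, the entries of any column in the rows belonging to $S$ add up to 1. Taking expectations gives \eqref{Hall}.

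Conversely, assume \eqref{Hall} and fix $j$. If $\mathcal X$ is a family of sets with union $S$, then $\Prob(X\in\mathcal X)\le e_S(v_j)$. This is the condition of the Supply--Demand Theorem \cite[Corollary 2.1.5]{LP}, the weighted form of Hall's theorem. It yields a random element of $X$ whose distribution is the $j$-th column of $M$. Use its conditional distribution given $X$ as the $j$-th column of a matrix $M(X)$. Then $M(X)$ is stochastic, it vanishes outside the rows in $X$, and $M=\E M(X)$.
\end{proof}

Euclidean balls \cite[Theorem 1.5]{F} and hypercubes \cite[Proposition 1.11]{BF} have signaling dimension 2. The exponents between them cause no difficulty.

\begin{Pro}\label{zonoid}
For $2\le p\le\infty$ and $d\ge1$, we have $\signdim B_p^d=2$.
\end{Pro}

\begin{proof}
For these $p$, the body $B_p^d$ is a zonoid \cite{Bo}, that is, a Hausdorff limit of affine images of hypercubes. Apply Remark~\ref{basic} and \eqref{MK}.
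\end{proof}

\section{Bounding the signaling dimension of $p$-norm balls}

Cross-polytopes of small dimension were treated in \cite{A,F,KD}; for $d=6,7$, see \cite[Section 10.11.1]{S}. For all $d$, Bencze and Frenkel \cite{BF} proved that
$$\lceil\log_2(d+2)\rceil\le\signdim B_1^d\le\max\{4,\lceil\log_2d\rceil\}+2.$$
We ask how much of this growth survives when the cross-polytope is rounded to $B_p^d$, and whether it becomes faster when vectors are replaced by matrices.

The closest earlier result is due to Frenkel \cite[Theorem 1.5]{F}: if $q$ is an even integer, then $\signdim B_p^d\le q$. We know of no earlier bound independent of $d$ for other finite $q>2$. The trace norm ball $H_1^d$ is an affine image of the set of $2d\times2d$ density matrices, so the theorem of Frenkel and Weiner \cite{FW} gives $\signdim H_1^d\le2d$. Both linear bounds turn out to be exponentially larger than the true values.

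\begin{Th}\label{main}
For every $\eps>0$, there is a constant $C(\eps)$ with the following property. Let $1\le p\le2$ and $d\ge1$. Put $D=\min\{d,q/\ln q\}$, with $D=d$ if $p=1$. Then both $K=B_p^d$ and $K=H_p^d$ satisfy
\begin{equation}\label{eq:main}
\lfloor\log_2D\rfloor+1\le\signdim K\le\max\bigl\{C(\eps),\lceil\log_2D+\eps\rceil+1\bigr\}.
\end{equation}
If $d\ge q$, then they also satisfy
\begin{equation}\label{eq:better}
\signdim K\ge\left\lceil\log_2\frac{q}{2+\ln q}\right\rceil+1.
\end{equation}
\end{Th}

In particular, $\signdim K=\log_2D+O(1)$, uniformly in $p$ and $d$. For $d\ge q$, the bounds usually coincide.

\begin{Cor}\label{exact}
For all real $q\ge2$ outside a set of asymptotic density zero, and all $d\ge q$, we have
$$\signdim B_p^d=\signdim H_p^d=\left\lceil\log_2\frac q{\ln q}\right\rceil+1.$$
\end{Cor}

\begin{proof}
Fix $\eps>0$. By Theorem~\ref{main}, the formula holds whenever $q$ is large enough and $\log_2(q/\ln q)$ is at distance more than $\eps$ from the integers. The remaining $q$ form a set of upper density $O(\eps)$, and $\eps$ is arbitrary.
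\end{proof}

All our upper bounds come from one construction. In \cite[Theorem 2.4]{BF}, the set $X$ consists of independent random vertices of the dual hypercube, conditioned to meet all facets. We keep the idea of conditioning independent samples. In place of the condition on facets, we require that the sample mean lie at a prescribed depth inside the dual body.

Let $K$ be any convex body with $-K\subseteq aK$, where $a\ge1$. After zero effects are discarded, a measurement on $K$ has the form
$$e_i(v)=\mu_i(1+\langle x_i,v\rangle)\qquad(i\in[k]),$$
where $\mu_i=e_i(0)>0$ and
\begin{equation}\label{meas}
\sum_i\mu_i=1,\qquad\sum_i\mu_ix_i=0,\qquad-1\le\langle x_i,v\rangle\le a\quad(v\in K).
\end{equation}
The last inequality holds because $-v/a\in K$. Let $i_1,\dots,i_r$ be independent indices with distribution $\mu$, and put $Z_j=x_{i_j}$. Let $E_\delta$ be the event that
$$\frac1r\sum_{j=1}^r(1+\langle Z_j,v\rangle)\ge\delta\qquad\text{for all }v\in K.$$

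\begin{Pro}\label{sampling}
For $a\ge1$ and $0<\alpha\le1$, there is an $r_0(a,\alpha)$ with the following property. Suppose that, in the setting above, $r\ge r_0(a,\alpha)$ and $\delta>0$ satisfy
\begin{equation}\label{hyp1}
\Prob(E_\delta\mid i_1=i)\ge\alpha\qquad\text{for all }i\in[k]
\end{equation}
and
\begin{equation}\label{hyp2}
\alpha\delta\ge\left(1+\frac1r\right)\left(\frac a{a+1}\right)^{r-1}.
\end{equation}
Then every transition matrix given by this measurement is $r$-classical.
\end{Pro}

\begin{proof}
Put $\rho=a/(a+1)$ and $h=\lceil(a+2)/\alpha\rceil$. Choose $r_0\ge h$ such that $(1-h^{-2})^r\le\alpha r^{-3}$ for all $r\ge r_0$.

Let $X=\{i_1,\dots,i_r\}$ and $E=E_\delta$. Note that $\Prob(E)\ge\alpha$. By Proposition~\ref{model}, it is enough to show that
\begin{equation}\label{goal}
\Prob(X\subseteq S\mid E)\le e_S(v)
\end{equation}
for all $S\subseteq[k]$ and $v\in K$. Put $s=\sum_{i\in S}\mu_i$. Applying \eqref{meas} to the indices outside $S$, we get
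\begin{equation}\label{trivial}
e_S(v)\ge1-(a+1)(1-s)=(a+1)(s-\rho).
\end{equation}

First let $s\le\rho(1+r^{-3})$. The numbers $1+\langle Z_j,v\rangle$ are nonnegative, and their mean is at least $\delta$ on $E$. Hence
$$\delta\,\Prob(E,\ X\subseteq S)\le\frac1r\sum_{j=1}^r\E\bigl[\mathbf 1_{\{X\subseteq S\}}(1+\langle Z_j,v\rangle)\bigr]=s^{r-1}e_S(v).$$
Since
$$s^{r-1}\le\rho^{r-1}\exp(r^{-2})\le\rho^{r-1}(1+1/r)\le\alpha\delta,$$
this gives \eqref{goal}.

Next let $\rho(1+r^{-3})\le s\le1-h^{-2}$. Then
$$\Prob(X\subseteq S\mid E)\le s^r/\alpha\le r^{-3}\le(a+1)(s-\rho),$$
and \eqref{goal} follows from \eqref{trivial}.

Finally let $t=1-s\le h^{-2}$. The event $E$ is symmetric in the samples, so \eqref{hyp1} gives $\Prob(E,\ i_j\notin S)\ge\alpha t$ for each $j$. Any two of these events intersect with probability at most $t^2$. Bonferroni's inequality for the first $h$ of them yields
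$$\Prob(X\not\subseteq S\mid E)\ge\Prob(E,\ X\not\subseteq S)\ge h\alpha t-\binom h2t^2\ge(a+1)t.$$
Again \eqref{goal} follows from \eqref{trivial}.
\end{proof}

\subsection{Lower bound}
We use the simplex code measurement of \cite[Theorem 2.2]{BF}. For $p>1$, it has to be scaled down, so the zero entries of its transition matrix disappear. We therefore add up the inequalities \eqref{Hall} over all hyperplanes.

\begin{Th}\label{lower}
Let $1\le p\le2$ and $r=\signdim B_p^d$. If $n$ is a power of $2$ with $2\le n\le d+1$, then
$$2^{1-r}\le\frac1n+\frac{\ln n}q.$$
\end{Th}

\begin{proof}
Write $n=2^s$. By Remark~\ref{basic}(a), we may assume that $d=n-1$. Label the coordinates of $\R^d$ by the nonzero vectors $y\in\F_2^s$, and put $\theta=d^{-1/q}$. The functions
$$e_w(v)=\frac1n\Bigl(1+\theta\sum_{y\ne0}(-1)^{y\cdot w}v_y\Bigr)\qquad(w\in\F_2^s)$$
add up to 1, and they are nonnegative on $B_p^d$ by H\"older's inequality. Apply this measurement to the $2d$ signed coordinate unit vectors, and take the random set $X\subseteq\F_2^s$ given by Proposition~\ref{model}.

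Let $W=\{w:y\cdot w=c\}$ be one of the $2d$ affine hyperplanes of $\F_2^s$. At the signed unit vector $v$ with $v_y=-(-1)^c$, we have $e_W(v)=(1-\theta)/2$. Thus $\Prob(X\subseteq W)\le(1-\theta)/2$.

On the other hand, the vectors $y$ for which $y\cdot w$ is constant on $X$ form a subspace of codimension at most $r-1$. So $X$ always lies in at least $n2^{1-r}-1$ affine hyperplanes. Summing over $W$, we obtain
$$n2^{1-r}-1\le d(1-\theta)\le\frac{n\ln n}q.\qedhere$$
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{main}]
By Remark~\ref{basic}(a), it suffices to bound $r=\signdim B_p^d$.

For $D<4$, the lower bound in \eqref{eq:main} follows from \eqref{MK}. Let $D\ge4$, and let $n$ be the largest power of 2 not exceeding $D$. If $q$ is finite, then $q\ge2$ and $q/\ln q\ge4$ imply $\ln q>1$. Hence $n<q$ and $n\ln n<n\ln q\le q$. So, for finite and infinite $q$ alike, Theorem~\ref{lower} gives $2^{1-r}<2/n$, that is, $r>\lfloor\log_2D\rfloor$.

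If $d\ge q$, choose instead a power of 2 with $q/2<n\le q$. Then Theorem~\ref{lower} gives $2^{1-r}\le(2+\ln q)/q$, which is \eqref{eq:better}.
\end{proof}

\subsection{Upper bound}
To apply Proposition~\ref{sampling}, we must show that the mean of $n$ independent centered matrices is shorter than the matrices themselves. The usual consequence of the uniform smoothness of Schatten norms \cite{BCL,RX,HNTW} is a factor $\sqrt{(q-1)/n}$. This says nothing in the range $n\approx\log_2q$ that we need. We start from the same second derivative estimate, but we keep a first-order term that is normally dropped.

For $0\le t\le1$, put
$$I(t)=\sup_{u\ge0}(ut-\ln\cosh u)=\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t).$$
This function increases continuously from $I(0)=0$ to $I(1)=\ln2$.

\begin{Pro}\label{moment}
Let $2\le q<\infty$. Let $Z_1,\dots,Z_n$ be independent, identically distributed Hermitian random matrices with finitely many values, such that $\E Z_1=0$ and $\E\|Z_1\|_q^q\le1$. Then
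$$t=\left(\E\left\|\frac{Z_1+\dots+Z_n}n\right\|_q^q\right)^{1/q}$$
satisfies
$$t+\frac{n-1}{q-1}\,I(t)\le1.$$
\end{Pro}

\begin{proof}
We work on a finite probability space and write $\tn A=(\E\|A\|_q^q)^{1/q}$. The triangle inequality gives $t\le\tn{Z_1}$. The case $Z_1=0$ is trivial and $I$ is increasing, so we may rescale and assume that $\tn{Z_1}=1$.

We first claim that if a Hermitian random matrix $A$ is independent of $Z_j$ and $\tn A\ge1$, then
\begin{equation}\label{step}
\tn A\le\tn{A+\lambda Z_j}\le\tn A+\frac{\ln\cosh((q-1)\lambda)}{q-1}\qquad(\lambda\ge0).
\end{equation}
Put $F(\lambda)=\tn{A+\lambda Z_j}$. This function is convex, and Jensen's inequality gives $F(\lambda)\ge F(0)\ge1$ for all real $\lambda$.

By a theorem of Hein\"avaara \cite[Theorem 1.4 and Corollary 1.5]{H}, the real span of any two Hermitian matrices, with the Schatten $q$-norm, embeds linearly and isometrically in a real $L_q$ space.\footnote{For diagonal matrices, which suffice for $B_p^d$, this is obvious.} Now $\tn A$ is the Schatten $q$-norm of the block diagonal matrix with blocks $\Prob(\omega)^{1/q}A(\omega)$. So there are real functions $f,g\in L_q$ with $\|g\|_q=1$ and $F(\lambda)^q=\int|f+\lambda g|^q$. It follows that $F$ is twice continuously differentiable, and H\"older's inequality gives
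$$(F^q)''=q(q-1)\int|f+\lambda g|^{q-2}g^2\le q(q-1)F^{q-2}.$$
The left hand side equals $qF^{q-1}F''+q(q-1)F^{q-2}(F')^2$. Since $F\ge1$ and $F''\ge0$, we get
$$F''\le FF''\le(q-1)\bigl(1-(F')^2\bigr).$$
Also $F'(0)=0$, because $F$ has a minimum at 0. Comparison with the solution of the corresponding differential equation gives $F'(\lambda)\le\tanh((q-1)\lambda)$ for $\lambda\ge0$. Integration proves \eqref{step}.

Now fix $u\ge0$, and put $\lambda=u/(q-1)$ and
$$A_i=Z_i+\lambda\sum_{j\ne i}Z_j.$$
Starting from $Z_i$ and using \eqref{step} $n-1$ times, we obtain
$$\tn{A_i}\le1+\frac{n-1}{q-1}\ln\cosh u.$$
The mean of $A_1,\dots,A_n$ is $1+(n-1)\lambda$ times the mean of $Z_1,\dots,Z_n$. By the triangle inequality,
$$\left(1+\frac{n-1}{q-1}\,u\right)t\le1+\frac{n-1}{q-1}\ln\cosh u.$$
Rearranging and taking the supremum over $u$ completes the proof.
\end{proof}

\begin{Th}\label{upper}
For every $0<\eps<1$, there is an $r_1(\eps)$ with the following property. If $r\ge r_1(\eps)$ is an integer, $1\le p\le2$, and at least one of
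$$\textup{(a)}\quad q\le(1-\eps)2^{r-1}r\ln2,\qquad\qquad\textup{(b)}\quad d\le(1-\eps)2^{r-1}$$
holds, then $\signdim H_p^d\le r$.
\end{Th}

\begin{proof}
Throughout, ``large $r$'' means large in terms of $\eps$ only. Fix a measurement on $H_p^d$. We use Proposition~\ref{sampling} with $a=1$. The $Z_j$ are centered Hermitian random matrices with $\|Z_j\|_q\le1$. With $U=Z_1+\dots+Z_r$, the event $E_\delta$ says that $\|U\|_q\le r(1-\delta)$.

(a) Put $Y=(Z_2+\dots+Z_r)/(r-1)$. If $\|Y\|_q\le1-\gamma$, then $E_\delta$ holds with $\delta=\gamma(r-1)/r$, whatever $i_1$ is. So it suffices to find $\alpha$ and $\gamma$ such that
\begin{equation}\label{need}
\Prob(\|Y\|_q\le1-\gamma)\ge\alpha,\qquad\alpha\gamma\ge\frac{r+1}{r-1}\,2^{1-r},
\end{equation}
where $\alpha$ is one of two numbers depending only on $\eps$.

Put $\eta=\eps/4$, and define $\tau\in(0,1)$ by $I(\tau)=(1-\eta)\ln2$. Let $t=(\E\|Y\|_q^q)^{1/q}$.

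If $t\le\tau$, then $\E\|Y\|_q\le\tau$, and Markov's inequality gives $\Prob(\|Y\|_q>\sqrt\tau)\le\sqrt\tau$. So \eqref{need} holds for large $r$ with $\alpha=\gamma=1-\sqrt\tau$.

If $t>\tau$, then Proposition~\ref{moment}, with $n=r-1$, gives $t\le1-(r-2)I(\tau)/q$. Hence
$$t^q\le2^{-(1-\eta)(r-2)}.$$
Take $\gamma=(1+2\eta)2^{1-r}$. By assumption, $q\gamma\le(1-2\eta-8\eta^2)r\ln2$. For large $r$, we therefore have
$$(1-\gamma)^{-q}\le\exp\frac{q\gamma}{1-\gamma}\le2^{(1-2\eta)r}.$$
Markov's inequality now yields
$$\Prob(\|Y\|_q>1-\gamma)\le t^q(1-\gamma)^{-q}\le2^{2-\eta r}.$$
So \eqref{need} holds for large $r$ with $\alpha=1/(1+\eta)$.

(b) By (a), we may assume that $r^3\le q\le\infty$. We use the exponential moment method of Ahlswede and Winter \cite{AW}. Since $\|Z_j\|_\infty\le1$, we have
$$\exp(\lambda Z_j)\le(\cosh\lambda)\mathbf 1+(\sinh\lambda)Z_j$$
in the positive semidefinite order, for every real $\lambda$. For a fixed Hermitian $A$, the Golden--Thompson inequality thus gives
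$$\E\tr\exp(A+\lambda Z_j)\le\E\tr\bigl(\exp(A)\exp(\lambda Z_j)\bigr)\le(\cosh\lambda)\tr\exp A.$$
Apply this for $j=r,\dots,2$ and for both signs of $\lambda$ to get
$$\E\bigl(\tr\cosh(\lambda U)\mid i_1\bigr)\le(\cosh\lambda)^{r-1}\tr\cosh(\lambda Z_1)\le d(\cosh\lambda)^r.$$
Take $\lambda=\ln r$. Since $2\tr\cosh(\lambda U)\ge\exp(\lambda\|U\|_\infty)$, Markov's inequality shows that
$$\Prob\bigl(\|U\|_\infty>r(1-2r^{-2})\mid i_1\bigr)\le2^{1-r}d\,(1+r^{-2})^r\,r^{2/r}\le1-\frac\eps2$$
for large $r$. Moreover, $d^{1/q}\le2^{1/r^2}\le1+r^{-2}$. Hence, with conditional probability at least $\eps/2$,
$$\|U\|_q\le d^{1/q}\|U\|_\infty\le r(1+r^{-2})(1-2r^{-2})\le r(1-r^{-2}).$$
So \eqref{hyp1} holds with $\alpha=\eps/2$ and $\delta=r^{-2}$. These values also satisfy \eqref{hyp2} for large $r$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
By Remark~\ref{basic}(a), it suffices to treat $H_p^d$. Choose $\eps'>0$ with $2^{-\eps}<1-\eps'$. Let $C(\eps)\ge r_1(\eps')$ be an integer, and let $r$ be the right hand side of \eqref{eq:main}. Then $D\le2^{-\eps}2^{r-1}$.

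If $D=d$, then Theorem~\ref{upper}(b) applies with $\eps'$. Otherwise $D=q/\ln q$. The number $Q=(1-\eps')2^{r-1}r\ln2$ satisfies $Q/\ln Q\sim(1-\eps')2^{r-1}$ as $r\to\infty$. If $C(\eps)$ is large enough, then $Q\ge3$ and $q/\ln q<Q/\ln Q$. The function $x/\ln x$ increases for $x\ge3$, so $q<Q$, and Theorem~\ref{upper}(a) applies with $\eps'$.
\end{proof}

\section{Sections of bodies with large signaling dimension}

By \eqref{MK}, large asymmetry forces large signaling dimension. The cross-polytope shows that the converse fails. We now prove that every such failure is witnessed by a section close to a cross-polytope.

\begin{Th}\label{section}
For all $a\ge1$, $m\ge1$ and $0<\eps<1$, there is an integer $r$ with the following property. If a convex body $K\subset\R^n$ satisfies $-K\subseteq aK$ and $\signdim K>r$, then there is an injective linear map $T:\R^m\to\R^n$ such that
$$B_1^m\subseteq T^{-1}(K)\subseteq(1-\eps)^{-1}B_1^m.$$
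\end{Th}

We shall use Elton's theorem \cite{E} (see also \cite[Theorem 3]{MV}). It states that for every $\beta>0$ there is a $c>0$ with the following property. Let $z_1,\dots,z_k$ lie in the unit ball of a real normed space, and suppose that the average of $\|\sum\pm z_j\|$ over all choices of signs is at least $\beta k$. Then there is a set $J\subseteq[k]$ with $|J|\ge ck$ such that
$$\Bigl\|\sum_{j\in J}b_jz_j\Bigr\|\ge c\sum_{j\in J}|b_j|\qquad\text{for all real }b_j.$$
The last step of our proof is the blocking argument of James \cite{J}, adapted to a body that need not be symmetric.

\begin{proof}[Proof of Theorem~\ref{section}]
Let $c$ be Elton's constant for $\beta=1/(8a)$. Choose $l\ge1$ with $(1-\eps/2)^l<c/a$, and put $M=(2m)^l$. Let $r\ge r_0(a,1/2)$ be so large that $c(r-1)\ge2^M$ and that \eqref{hyp2} holds with $\alpha=1/2$ and $\delta=1/4$.

Let $K$ be as in the statement. Define a norm on $\R^n$ by
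$$\|x\|=\frac1a\max_{v\in K}|\langle x,v\rangle|.$$
By Proposition~\ref{sampling}, some measurement on $K$ violates \eqref{hyp1}. Its samples satisfy $\|Z_j\|\le1$ by \eqref{meas}. Put $Y=(Z_2+\dots+Z_r)/(r-1)$. If $\|Y\|\le1/(2a)$, then for all $v\in K$,
$$\frac1r\sum_{j=1}^r(1+\langle Z_j,v\rangle)\ge\frac{r-1}r(1+\langle Y,v\rangle)\ge\frac14,$$
whatever $i_1$ is. Hence $\Prob(\|Y\|\le1/(2a))<1/2$, and so $\E\|Y\|\ge1/(4a)$.

Let $Z_j'$ be independent copies of the $Z_j$, and let $\xi_j$ be independent uniform random signs. With sums over $2\le j\le r$, we have
$$\frac{r-1}{4a}\le\E\Bigl\|\sum Z_j\Bigr\|\le\E\Bigl\|\sum(Z_j-Z_j')\Bigr\|\le2\,\E\Bigl\|\sum\xi_jZ_j\Bigr\|.$$
So Elton's theorem applies to some realization of $Z_2,\dots,Z_r$. Among the resulting vectors, choose $2^M$ and label them as $z_\sigma$, where $\sigma\in\{-1,1\}^M$.

For each $i\in[M]$, the assignment $z_\sigma\mapsto c\sigma_i$ defines a functional of norm at most 1 on the span of the $z_\sigma$. By the Hahn--Banach theorem, there is a $w_i\in\R^n$ with $\langle z_\sigma,w_i\rangle=c\sigma_i$ for all $\sigma$ and
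$$|\langle x,w_i\rangle|\le\|x\|\le\max_{v\in K}\langle x,v\rangle\qquad(x\in\R^n).$$
The last inequality holds because $K\cup(-K)\subseteq aK$. Thus $\pm w_i\in K$.

Let $N(v)=\inf\{\lambda>0:v\in\lambda K\}$ be the gauge of $K$. Call a sequence of vectors $u_i$ a \emph{$\theta$-system} if $N(\pm u_i)\le\theta$ for all $i$ and
$$N\Bigl(\sum b_iu_i\Bigr)\ge\frac ca\sum|b_i|\qquad\text{for all real }b_i.$$
We have $\langle z_\sigma,v\rangle\le aN(v)$ for all $v$. Taking $v=\sum b_iw_i$ and choosing $\sigma$ with $\sigma_ib_i=|b_i|$, we see that $w_1,\dots,w_M$ is a 1-system.

Given a $\theta$-system of length $(2m)^j$ with $j\ge1$, split it into groups of $m$ vectors. Suppose that one group $u_1,\dots,u_m$ satisfies
$$N\Bigl(\sum b_iu_i\Bigr)\ge(1-\eps)\theta\sum|b_i|\qquad\text{for all real }b_i.$$
Then $Tb=\theta^{-1}\sum b_iu_i$ satisfies $(1-\eps)\|b\|_1\le N(Tb)\le\|b\|_1$, and we are done.

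Otherwise, each group has a combination $u=\sum b_iu_i$ with $\sum|b_i|=1$ and $N(u)<(1-\eps)\theta$. It also satisfies $N(-u)\le\theta$. Arrange the groups in pairs, and replace each pair, with combinations $u$ and $u'$, by the single vector $(u-u')/2$. Then
$$N\bigl(\pm(u-u')/2\bigr)\le(1-\eps/2)\theta.$$
The new vectors are combinations of disjoint sets of old ones, with coefficient sequences of 1-norm 1, so they inherit the lower estimate. They thus form a $(1-\eps/2)\theta$-system of length $(2m)^{j-1}$.

If this happened $l$ times, starting from $w_1,\dots,w_M$, we would get a vector $u$ with $c/a\le N(u)\le(1-\eps/2)^l$. This contradicts the choice of $l$.
\end{proof}

\begin{Cor}\label{classes}
Let $\mathcal K$ be a class of convex bodies that is closed under affine isomorphisms and under taking sections through interior points. Then the following are equivalent.

(a) The signaling dimension is bounded on $\mathcal K$.

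(b) The asymmetry is bounded on $\mathcal K$, and some cross-polytope is not a Hausdorff limit of members of $\mathcal K$.
\end{Cor}

\begin{proof}
Assume (a). The asymmetry is bounded by \eqref{MK}. Since $\signdim B_1^m\to\infty$, Remark~\ref{basic}(b) excludes $B_1^m$ as a limit for large $m$. Conversely, if the asymmetry is bounded and (a) fails, then every cross-polytope is such a limit by Theorem~\ref{section}.
\end{proof}

\begin{Rem}
(a) For symmetric bodies, the argument uses only central sections. So the unit balls of the finite-dimensional subspaces of a real Banach space have bounded signaling dimension if and only if, for some $m$, the space does not contain $\ell_1^m$ almost isometrically. By Pisier's theorem \cite{P}, this is equivalent to having Rademacher type greater than 1.

(b) The assumption on sections in Corollary~\ref{classes} is needed, and Theorem~\ref{section} has no converse for individual bodies. For the first point, the products $B_1^m\times B_2^2$ are symmetric and have unbounded signaling dimension by Remark~\ref{basic}(a). Yet no cross-polytope is a limit of affine copies of them, since there is at most one in each dimension and it is not a polytope. For the second point, every cross-polytope is linearly isomorphic to a section of a hypercube.

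(c) For fixed $2<p<\infty$, the Schatten $p$-norm is uniformly convex, uniformly in $d$ \cite{BCL}. Theorem~\ref{section} with $m=2$ therefore shows that $\signdim H_p^d$ is bounded in $d$ for these $p$ as well. We do not determine how this bound depends on $p$.
\end{Rem}

\section*{Acknowledgments and AI declaration}
The question was prompted by \cite{BF}. The simplex code measurement and the idea of conditioning independent samples are taken from that paper, and the use of the Supply--Demand Theorem goes back to \cite{FW}.

The new results and the text of this note were produced by an AI model, Claude.

\end{document}
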